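# Optimal Error Exponents for Equalized Odds and Similar Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions about people are often based on repeated noisy measurements whose distribution depends on an unobserved group. We ask how fast the errors of a classifier can decay with the number of measurements when its error rates must be exactly equal across groups. If only one error rate is equalized, this is the question of the large-sample power of similar tests. We determine the whole region of achievable error exponents, for any finite alphabet, any number of classes and arbitrary families of groups. The answer depends on the complex Zariski closures of the families. If two equalized closures meet, the corresponding classes cannot be told apart. Otherwise, the region is Hoeffding's region for the probability vectors in the closures, cut by one explicit ceiling for each equalized class. We also characterize the null hypotheses for which exactness is free, and show that its cost is unbounded even for testing a mean.

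## I. Introduction

Automated screening in hiring, lending and medicine usually combines many measurements of one individual. Their distribution may vary with age, language or the instrument used, and these attributes are often unavailable when the decision is made. *Equalized odds* (EO) [1] requires that, given the true label, the decision have the same distribution in every group. Equal opportunity imposes this for one label only.

The one-label requirement is classical in statistics. A test is *similar* [2] if its rejection probability is the same under every member of a composite null hypothesis. Thresholding an exactly uniform p-value gives such a test. Without this constraint, the optimal tradeoff between error exponents has long been known [3], [4], [5]. We study the same tradeoff with the constraint in place.

*Overview of recent work on exactly equalized decisions:* Dutta et al. [6] use Chernoff exponents to study fairness for two groups with group-specific detectors. Cohen, Lipton and Mansour [7] show that a common threshold on a fixed number of tests cannot equalize errors across noise levels. Wijsman [8] and Linnik [9] construct similar tests in exponential families, the latter through ideals of holomorphic functions. McCormack [10] uses power polynomials to decide when nontrivial unbiased tests exist in multinomial models.

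Zhang, Ramdas and Wang [11] ask for optimal exact p-values and e-values, and raise the tradeoff between exactness and power. Answering a question of theirs, He and Cheng [12] prove that for a *finite* null family, exactness does not reduce the growth rate of the expected log e-value. That rate corresponds to one endpoint of the exponent tradeoff. To our knowledge, the tradeoff for general families has remained open, even for a similar test against a single alternative.

***Main Contributions.*** We solve this problem on finite alphabets. Theorem 2 gives necessary and sufficient single-letter conditions for a vector of exponents to be achievable, with any subset of the classes equalized and no assumption on the families. It yields the Hoeffding and Stein exponents of similar tests (Corollary 1) and a criterion for exactness to be free (Corollary 2). Our examples show that the losslessness found for finite families does not extend to the general tradeoff. They also show that, unlike Hoeffding's test, a similar test cannot always be optimal against two alternatives at once.

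The converse evaluates the error polynomials at complex points. For achievability, we correct a soft classifier using an extension lemma from arithmetic geometry [13], [14], [15]. The main work is to make the corrected coefficients valid probabilities.

## II. Preliminaries and Problem Statement

An individual has a label $y\in\{0,\dots,M-1\}$, where $M\ge2$, and belongs to a group. The classifier observes $n$ measurements in $\{1,\dots,k\}$, which are i.i.d. given the label and the group. It does not observe the group. Let $\Delta$ be the probability simplex in $\mathbb R^k$. Let $\mathcal P_y\subseteq\Delta$ be the nonempty set of measurement laws that occur with label $y$ as the group varies.

*Notation:*

- For $z\in\mathbb C^k$, let $s(z)=\sum_i z_i$, $|z|=(|z_i|)_i$ and $\|z\|=\sum_i|z_i|$. For $z\ne0$, let $R_z=|z|/\|z\|$. If $s(z)=1$, then $\|z\|\ge1$, with equality exactly when $z\in\Delta$.
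- $H$ is entropy, and $D(R\|r)=\sum_iR_i\log(R_i/r_i)$ for $R\in\Delta$ and any vector $r\ge0$. Terms with $R_i=0$ vanish. In particular, $D(R_z\|\,|z|)=-\log\|z\|$.
- A *form* is a real homogeneous polynomial. A form of degree $n$ is written $F(z)=\sum_{|\nu|=n}\binom n\nu F[\nu]z^\nu$. By Vandermonde's identity, $(FG)[\nu]$ is a weighted average of $F[\mu]G[\nu-\mu]$ over $\mu\le\nu$.

There are at most $(n+1)^k$ types $\nu/n$, and the method of types [16] gives
$$(n+1)^{-k}e^{-nD(\nu/n\|r)}\le\binom n\nu r^\nu\le e^{-nD(\nu/n\|r)}.\tag{1}$$

For a randomized classifier, the probability of output $j$ under $P^{\otimes n}$ is a form $\Phi_j(P)$ of degree $n$. Here $\Phi_j[\nu]$ is the probability of output $j$ given the type $\nu/n$. Conversely, any forms with $\Phi_j[\nu]\ge0$ and $\sum_j\Phi_j=s^n$ define a classifier.

**Problem Statement.** For a given set $S$ of labels, we seek all exponent vectors that are achievable in the following sense.

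**Definition 1** (Equalization). A classifier is *equalized on $S$* if every $\Phi_j$ is constant on $\mathcal P_y$ for each $y\in S$.

Taking all labels gives EO. Taking $M=2$ and $S=\{0\}$ gives similar tests of the null $\mathcal P_0$.

**Definition 2** (Achievable exponents). A vector $E\in(0,\infty)^M$ is *achievable for $S$* if there are classifiers equalized on $S$, one for each $n$, such that for every $j$,
$$\max_{y\ne j}\ \sup_{P\in\mathcal P_y}\Phi_j(P)\le e^{-n(E_j-o(1))}.$$

Thus $E_j$ is the exponent of wrongly declaring label $j$.

**Definition 3** (Closures). Let $I_y$ be the ideal of real polynomials vanishing on $\mathcal P_y$, and let $V_y\subseteq\{s=1\}$ be its zero set in $\mathbb C^k$. For $y\in S$, put $K_y=V_y\cap\Delta$. For $y\notin S$, let $K_y$ be the ordinary closure of $\mathcal P_y$. Finally, put
$$D_{-j}(R)=\min\{D(R\|P):P\in K_y,\ y\ne j\}.$$

## III. Main Results and Discussion

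We begin with the unconstrained region, which is classical [3], [4], [5]. We include its proof because the same argument gives a necessary condition for every $S$. We then state the constrained region, interpret it and prove it.

**Theorem 1** (Unconstrained exponents). *If $E$ is achievable for $S$, then*
$$\max_j\{D_{-j}(R)-E_j\}\ge0\quad\text{for all }R\in\Delta.\tag{2}$$
*For $S=\emptyset$, this condition is also sufficient.*

*Proof.* A polynomial that is constant on $\mathcal P_y$ takes the same constant value on $V_y$. Hence the error bounds extend from $\mathcal P_y$ to $K_y$ when $y\in S$. For $y\notin S$, they extend by continuity. By (1), uniformly in $\nu$,
$$\Phi_j[\nu]\le e^{n(D_{-j}(\nu/n)-E_j+o(1))}.\tag{3}$$
Some $j$ has $\Phi_j[\nu]\ge1/M$, so (2) holds at every rational $R$. The function $H+D_{-j}$ is concave. On the relative interior of each face of $\Delta$, it is either identically $+\infty$, or finite and hence continuous. So (2) holds everywhere.

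For $S=\emptyset$, output a label attaining the maximum in (2) at the observed type. By (1), label $j$ is wrongly declared with probability at most $(n+1)^ke^{-nE_j}$. ∎

**Theorem 2** (Exponents under exact equalization). *A vector $E\in(0,\infty)^M$ is achievable for $S$ if and only if the following three conditions hold.*

*(i) The sets $V_y$, $y\in S$, are pairwise disjoint.*

*(ii) Condition (2) holds.*

*(iii) $E_j\le b_j$ for every $j\in S$, where the ceiling $b_j$ is*
$$b_j=\inf_{z\in V_j}\ \sup\big\{D_{-j}(R)-D(R\|\,|z|):\ R\in\Delta,\ D(R\|\,|z|)\le0\big\}.\tag{4}$$

**Remark 1.** Each $z\in V_j$ acts as an additional group, on which label $j$ must be declared with "probability" close to one. If $z$ is near a distribution of another class, then label $j$ cannot be very rare under that class. The resulting ceiling does not depend on the other exponents, so it cannot be raised by sacrificing them.

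**Remark 2.** Suppose (i) holds. Taking all $E_j$ equal shows that the best exponent of the worst-case error probability is $\min\{C,\min_{j\in S}b_j\}$. Here $C$ is the smallest Chernoff information between members of two different sets $K_y$.

**Remark 3.** At $R=P\in K_j$, we have $D_{-i}(P)=0$ for $i\neq j$, so (2) gives $D_{-j}(P)\ge E_j$. For finite families $V_y=\mathcal P_y$, and therefore (ii) implies (i) and (iii). Exact EO over finitely many groups thus costs nothing in exponents.

The proof of Theorem 2 needs one analytic lemma. For a bounded, concave, upper semicontinuous function $w:\Delta\to\mathbb R$, put
$$w^*(z)=\max_{R\in\Delta}\Big\{w(R)+\sum_iR_i\log|z_i|\Big\}.$$
For instance, $H^*(z)=\log\|z\|$. The maximand is jointly upper semicontinuous, so its maximum over any compact set of $R$ is upper semicontinuous in $z$. Also, $e^{w^*}$ is a supremum of continuous functions, so it is continuous. It is comparable to $\|z\|$ and satisfies $e^{w^*(\lambda z)}=|\lambda|e^{w^*(z)}$.

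**Lemma 1.** *Let $W\subseteq\mathbb C^k$ be the zero set of a family of forms, and let the forms $q_1,\dots,q_r$ generate the ideal of real polynomials vanishing on $W$. Fix $w$ as above and $\varepsilon>0$. For all large $N$, and all forms $G,Z$ of degree $N$, the following hold.*

*(a) If $|G|\le e^{Nw^*}$ on $W$, then some form $G'$ of degree $N$ equals $G$ on $W$ and satisfies $\binom N\nu|G'[\nu]|\le e^{N(w(\nu/N)+\varepsilon)}$ for all $\nu$.*

*(b) If $Z=0$ on $W$ and $|Z[\nu]|\le1$ for all $\nu$, then $Z=\sum_lq_lh_l$, where $h_l$ is a form of degree $N-\deg q_l$ with $|h_l[\mu]|\le e^{\varepsilon N}$ for all $\mu$.*

Part (a) is a toric case of the extension theorems in [13], [14], [15], and we follow the open-mapping argument of [14], [15].

*Proof.* Give spaces $\mathcal O(\cdot)$ of holomorphic functions the topology of locally uniform convergence. We use three standard facts [17], [18].

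- A logarithmically convex complete Reinhardt domain $\Omega$ is a domain of holomorphy.
- If $X$ is a closed analytic subset of such an $\Omega$, then $\mathcal O(X)$ is a Fréchet space, and restriction $\mathcal O(\Omega)\to\mathcal O(X)$ is onto.
- Finitely generated ideals of $\mathcal O(\Omega)$ are closed.

The set $\Omega=\{w^*<0\}$ is such a domain, and $\Omega'=\{w^*\le-\varepsilon/2\}$ is a compact subset. Suppose $F\in\mathcal O(\Omega)$ and $|F|\le C$ on $\Omega'$. Its homogeneous part $F_N$ of degree $N$ obeys the same bound, by averaging over rotations $z\mapsto e^{i\vartheta}z$. Hence $|F_N|\le Ce^{N(w^*+\varepsilon/2)}$ on $\mathbb C^k$. The Fenchel–Moreau theorem gives $\inf_{t\in\mathbb R^k}\{w^*(e^t)-\langle R,t\rangle\}=w(R)$. Cauchy's inequality on the tori $|z|=e^t$ therefore yields
$$\binom N\nu|F_N[\nu]|\le Ce^{N(w(\nu/N)+\varepsilon/2)}.\tag{5}$$

(a) We have $|G|\le1$ on $W\cap\Omega$. By the open mapping theorem, $G|_{W\cap\Omega}$ has an extension $F\in\mathcal O(\Omega)$ bounded on $\Omega'$ by a constant independent of $G$ and $N$. Since $W$ is a cone, $F_N=G$ on $W$. Since $W$ is invariant under conjugation, we may take real parts of the coefficients. Now apply (5).

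(b) Take $w=H$, so that $|Z|\le1$ on $\Omega$. The map $(h_l)\mapsto\sum_l q_lh_l$ on $\mathcal O(\Omega)^r$ has closed range, which contains $Z$. The open mapping theorem gives a preimage bounded on $\Omega'$ independently of $Z$ and $N$. Keep its homogeneous parts of degrees $N-\deg q_l$, take real parts of the coefficients, and apply (5) and (1). ∎

**Proof of Theorem 2: necessity.** Theorem 1 gives (ii). Suppose $V_y$ and $V_{y'}$ meet, for distinct $y,y'\in S$. Then $\Phi_y$ has the same value on $\mathcal P_y$ and on $\mathcal P_{y'}$. This value cannot tend to both $1$ and $0$, which proves (i).

For (iii), fix $j\in S$ and $z\in V_j$. The number $\Phi_j(z)$ is the common value of $\Phi_j$ on $\mathcal P_j$, so it is bounded away from zero for large $n$. If $z\in\Delta$, the only admissible $R$ in (4) is $z$, and Stein's lemma [16] gives $E_j\le D_{-j}(z)$.

Now let $\|z\|>1$. By the triangle inequality and (1), some type $R_n$ satisfies $\Phi_j[nR_n]\,e^{-nD(R_n\|\,|z|)}\ge e^{-o(n)}$. For $R$ supported in the support of $z$, define
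$$\Lambda(R)=D_{-j}(R)-D(R\|\,|z|)=\min_{P\in K_y,\,y\ne j}\ \sum_iR_i\log\frac{|z_i|}{P_i}.$$
The bounds $\Phi_j[\nu]\le1$ and (3) give $D(R_n\|\,|z|)\le o(1)$ and $\Lambda(R_n)\ge E_j-o(1)$.

Fix $t\in(0,1)$ and let $R=(1-t)R_n+tR_z$. By convexity, $D(R\|\,|z|)\le0$ for large $n$. Since $\Lambda$ is concave and $\Lambda(R_z)\ge0$, we have $\Lambda(R)\ge(1-t)(E_j-o(1))$. Letting $n\to\infty$ and then $t\to0$ proves (iii). ∎

**Proof of Theorem 2: sufficiency.** By Theorem 1, we may assume $S\ne\emptyset$. Fix $0<\delta<\min\{1,\min_jE_j/2\}$ and an integer $L\ge2$.

*Step 1: continuous weights.* For $0<\tau<\delta^2/k$, let
$$d_j(R)=\min_{P\in K_y,\,y\ne j}D(R\|P+\tau\mathbf 1),\qquad \gamma_j=(1-\delta)\min\{0,\ d_j-E_j+\delta\}.$$
The function $d_j$ is continuous and satisfies $-\delta^2<d_j\le D_{-j}$. By compactness of the $K_y$, it increases pointwise to $D_{-j}$ as $\tau\downarrow0$. Since $H+d_j$ is a minimum of linear functions,
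$$w_j:=H+\gamma_j=\delta H+(1-\delta)\min\{H,\ H+d_j-E_j+\delta\}$$
is continuous and concave. Put $u_j(z)=w_j^*(z)=\max_R\{\gamma_j(R)-D(R\|\,|z|)\}$. We claim that, for small $\tau$,
$$\max_j\gamma_j=0\ \text{ on }\Delta,\qquad u_j\ge0\ \text{ on }V_j\ \text{ for all }j\in S.\tag{6}$$

By (ii), the open sets $\{\max_j(d_j-E_j+\delta)>0\}$ increase to $\Delta$ as $\tau\downarrow0$. Compactness gives the first claim.

For the second, $\gamma_j\ge-E_j$ implies $u_j(z)\ge\log\|z\|-E_j$. So only a compact part of $V_j$ matters. As $u_j$ increases when $\tau$ decreases, it suffices to find, for each $z\in V_j$, a value of $\tau$ that works in a neighborhood of $z$.

- If $z\in\Delta$, then (iii) gives $d_j(z)>E_j-\delta$ for small $\tau$. For $z'\in V_j$ near $z$, we then have $\gamma_j(R_{z'})=0$, so $u_j(z')\ge\log\|z'\|\ge0$.
- If $\|z\|>1$, then (iii) gives $R$ and $\tau$ with $D(R\|\,|z|)\le0$ and $d_j(R)-D(R\|\,|z|)>E_j-\delta$. Moving $R$ slightly towards $R_z$ makes the first inequality strict and preserves the second. Hence $u_j(z)>0$, and this persists near $z$.

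Fix $\tau$ satisfying (6).

*Step 2: a soft classifier.* Put $a_j=(1-\delta)(E_j-2\delta)>0$ and
$$A_j=\{d_j\ge\delta\}=\{\gamma_j\ge-a_j\}.$$
Define forms of degree $n$ by
$$X_j[\nu]=\frac{\mathbf 1_{A_j}e^{n\gamma_j}}{\sum_{j'}\mathbf 1_{A_{j'}}e^{n\gamma_{j'}}}\Big(\frac\nu n\Big),\qquad B_j=e^{-na_j}s^n+\theta X_j,\qquad\theta=1-\sum_je^{-na_j}.$$
By (6), the denominator lies in $[1,M]$. For large $n$ we have $\theta\ge1/2$, so $(B_j)$ is a classifier, and
$$\frac1{2M}\le B_j[\nu]\,e^{-n\max\{\gamma_j(\nu/n),\,-a_j\}}\le2.\tag{7}$$

Let $v_j(z)=\max_{R\in A_j}\{\gamma_j(R)-D(R\|\,|z|)\}$. This function is upper semicontinuous and at most $u_j$. By (1),
$$|X_j(z)|\le(n+1)^ke^{nv_j(z)}.\tag{8}$$
Let $P\in K_y$ with $y\ne j$. For $R\in A_j$ we have $D(R\|P)\ge d_j(R)\ge\delta$. Together with $d_j>-\delta^2$, this gives
$$v_j(P)\le-(1-\delta)(E_j-\delta)-\delta^2<\gamma_j(P)\le u_j(P)\le0.\tag{9}$$
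In particular,
$$B_j(P)\le2(n+1)^ke^{-na_j}.\tag{10}$$

*Step 3: the equalization defect is small at every complex point.* By (i) and the Nullstellensatz, the ideals $I_y$, $y\in S$, are pairwise comaximal. The Chinese remainder theorem gives real polynomials $g_j$ with $g_j=\mathbf 1\{j=y\}$ on $V_y$ for all $y\in S$. Replace one of them by $1$ minus the sum of the others, and homogenize with $s$. They become forms of a fixed degree $n_0$ with $\sum_jg_j=s^{n_0}$. Define the defects
$$G_j=X_j-g_js^{n-n_0},\qquad\text{so that}\quad\sum_jG_j=0.$$

Let $n=(L-1)m$ and $N=n+m$. We claim that there is $c>0$ such that, for large $m$ and all $j$,
$$|G_j(z)|\le e^{-cN}e^{nu_j(z)}\|z\|^m\qquad(z\in V_y,\ y\in S).\tag{11}$$

The compact sets $\{z\in V_y:\|z\|\le1+\rho\}$ decrease to $K_y$ as $\rho\downarrow0$. By (9) and semicontinuity, there are $\rho,c'>0$ such that $v_j\le\min\{u_j,0\}-c'$ on this set for all $j\ne y$. On $V_y$ we have
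$$G_j=X_j\ \ (j\ne y),\qquad G_y=X_y-1=-\sum_{j\ne y}X_j,\qquad u_y\ge0.$$
So (8) gives $|G_j|\le M(n+1)^ke^{n(u_j-c')}$ for every $j$ when $\|z\|\le1+\rho$. On all of $V_y$, the same relations give $|G_j|\le2(n+1)^ke^{nu_j}$. When $\|z\|>1+\rho$, the factor $\|z\|^m$ supplies the exponential gain. This proves (11).

*Step 4: replacing the defect by one with small coefficients.* As in Pólya's theorem on positive forms, we raise the degree and put $\tilde B_j=B_js^m$. This is the classifier that applies $(B_j)$ to a random subset of $n$ of the $N$ measurements. Let
$$\tilde w_j(T)=\max\Big\{\tfrac{L-1}Lw_j(R)+\tfrac1LH(R'):\ R,R'\in\Delta,\ \tfrac{L-1}LR+\tfrac1LR'=T\Big\}.$$
This function is bounded, concave and upper semicontinuous, and $N\tilde w_j^*(z)=nu_j(z)+m\log\|z\|$.

Given $\nu$, take a maximizing pair $(R,R')$ for $T=\nu/N$. Round the coordinates of $nR$ up or down to an integer vector $\mu$ with sum $n$. Then $\mu\le\nu$. By (1), (7) and the uniform continuity of $w_j$ and $H$, uniformly in $\nu$,
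$$\binom N\nu\tilde B_j[\nu]\ge\binom n\mu B_j[\mu]\binom m{\nu-\mu}\ge e^{N\tilde w_j(\nu/N)-o(N)}.\tag{12}$$

Let $W$ consist of the hyperplane $\{s=0\}$ and all scalar multiples of points of $\bigcup_{y\in S}V_y$. It is the zero set of a family of forms: homogenize the equations of this union with $s$, and multiply each by $s$. By (11) and homogeneity, $|G_js^m|\le e^{-cN}e^{N\tilde w_j^*}$ on $W$.

Apply Lemma 1(a) to $e^{cN}G_js^m$ with $\varepsilon=c/2$, and use (12). For large $N$, we obtain forms $G_j'$ of degree $N$ with
$$G_j'=G_js^m\ \text{ on }W,\qquad|G_j'[\nu]|\le e^{-cN/4}\tilde B_j[\nu].\tag{13}$$

*Step 5: restoring total probability one.* The form $Z=\sum_jG_j'$ vanishes on $W$, and (13) gives $|Z[\nu]|\le e^{-cN/4}$. By Lemma 1(b), $Z=\sum_lq_lh_l$ with $|h_l[\mu]|\le e^{-cN/8}$.

For each index $\mu$ of each $h_l$, choose $\nu(\mu)\ge\mu$ with sum $N$, and a label $j(\mu)$ with $\tilde B_{j(\mu)}[\nu(\mu)]\ge1/M$. Let $h_{lj}$ consist of the terms of $h_l$ with $j(\mu)=j$, and put $Z_j=\sum_lq_lh_{lj}$. Then $\sum_jZ_j=Z$, each $Z_j$ vanishes on $W$, and $|Z_j[\nu]|=O(e^{-cN/8})$.

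If $Z_j[\nu]\ne0$, then $\nu\ge\mu$ for some $\mu$ with $j(\mu)=j$. So $\nu$ and $\nu(\mu)$ are the counts of two sequences that differ in at most $\max_l\deg q_l$ positions. Restrict both sequences to the same random $n$-subset. By (7) and uniform continuity, the two values of $B_j[\cdot]$ differ by a factor $e^{o(N)}$. Averaging over the subset gives $\tilde B_j[\nu]\ge e^{-o(N)}$, uniformly over such $\nu$. Hence, for large $N$ and all $\nu$,
$$|Z_j[\nu]|\le\tfrac12\tilde B_j[\nu].\tag{14}$$

*Step 6: the classifier.* Define
$$\Phi_j=\tilde B_j-\theta G_j'+\theta Z_j.$$
These forms sum to $s^N$. By (13) and (14), $0\le\Phi_j[\nu]\le2\tilde B_j[\nu]$ for large $N$, so they define a classifier. On $\mathcal P_y$ with $y\in S$,
$$\Phi_j=e^{-na_j}+\theta(X_j-G_j)=e^{-na_j}+\theta\,\mathbf 1\{j=y\},$$
so it is exactly equalized on $S$.

By (10), its error exponent for label $j$ is at least $(1-1/L)(1-\delta)(E_j-2\delta)$. For sample sizes not divisible by $L$, discard fewer than $L$ measurements. A diagonal sequence with $\delta\to0$ and $L\to\infty$ achieves $E$. ∎

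***Evaluation of the Ceilings.*** We now specialize to similar tests, so $M=2$ and $S=\{0\}$. Here $E_1$ is the exponent of the size, and $E_0$ is the type II exponent.

**Corollary 1.** *Let $\mathcal P_1=\{Q\}$, where $Q$ has full support. Then*
$$b_0=\inf_{z\in V_0}\ \inf_{t>1}\ \frac1{t-1}\log\sum_i|z_i|^tQ_i^{1-t}.$$
*The best type II exponent of similar tests with size exponent at least $a>0$ is*
$$\min\Big\{b_0,\ \inf\big\{D(R\|Q):\min_{P\in K_0}D(R\|P)<a\big\}\Big\}.$$
*For any fixed size $\alpha\in(0,1)$, it is $b_0$.*

*Proof.* The objective in (4) is $\sum_iR_i\log(|z_i|/Q_i)$. If $\|z\|>1$, the constraint is strictly feasible, and Lagrange duality with multiplier $1/(t-1)$ gives the formula. If $z\in\Delta$, both expressions equal $D(z\|Q)$. The second statement is Theorem 2.

For fixed $\alpha$, the necessity proof of (iii) applies unchanged. Conversely, let $0<E_0<b_0$. Since $b_0\le\min_{P\in K_0}D(P\|Q)$, the compact set $\{R:D(R\|Q)\le E_0\}$ misses $K_0$. By Pinsker's inequality, (2) then holds for some $E_1>0$. Take the tests from Theorem 2, and multiply each acceptance probability by the constant that makes the size $\alpha$. ∎

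**Corollary 2.** *Suppose $\mathcal P_0=V_0\cap\Delta$. The achievable regions for $S=\{0\}$ and $S=\emptyset$ coincide for every $\mathcal P_1$ if and only if*
$$\min_{P\in\mathcal P_0}D(P\|\,|z|)\le0\quad\text{for all }z\in V_0.\tag{15}$$

*Proof.* Under (15), the minimizer $P$ is admissible in (4). By Remark 3, condition (2) makes its value at least $E_0$, so (iii) is redundant.

If (15) fails at $z$, take $\mathcal P_1=\{R_z\}$. Then $b_0\le\log\|z\|<\min_{P\in\mathcal P_0}D(P\|R_z)$. Choose $E_0$ strictly between the last two numbers. As in the previous proof, (2) holds for small $E_1$, but (iii) fails. ∎

Condition (15) holds when $\mathcal P_0$ is cut out by homogeneous binomial equations $P^\mu=\kappa P^{\mu'}$ with $\kappa>0$, because then $R_z\in\mathcal P_0$. Independence in a contingency table is one such null.

## IV. Examples

*a) Testing a mean.* Let the measurements take the values $-1$, $1$ and $\lambda>1$, and let $\mathcal P_0$ consist of all laws with mean zero. Then $V_0$ is a line. Its only point with first coordinate zero is $z=(0,\lambda,-1)/(\lambda-1)$. Let $\mathcal P_1=\{R_z\}$.

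The unconstrained rule "declare $1$ if no $-1$ is seen" has size at most $2^{-n}$ and type II error zero. In (4), every point of $V_0$ other than $z$ contributes $+\infty$, so
$$b_0=\log\frac{\lambda+1}{\lambda-1}.$$
For $\lambda\ge3$, this is exactly the best worst-case error exponent under EO. It tends to zero as $\lambda$ grows, while the unconstrained exponent stays at least $\log2$.

*b) No universally optimal similar test.* In the same model take $\lambda=2$, $Q=(0,\frac12,\frac12)$ and $Q'=(0,\frac34,\frac14)$. Every $R=(0,r,1-r)$ is admissible at $z=(0,2,-1)$. The objectives in (4) for $Q$ and $Q'$ are
$$r\log4+(1-r)\log2\qquad\text{and}\qquad r\log\tfrac83+(1-r)\log4.$$
So the type II exponent $\log4$ is achievable against either alternative alone. The minimum of the two objectives is below $\log4$ on all of $[0,1]$. Hence no sequence of similar tests with size bounded away from one attains $\log4$ against both.

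*c) Each error rate is free to equalize, but not both.* Let a measurement be the number of positive votes from two raters. Under label $0$, they vote independently with a common, group-dependent rate. Under label $1$, they disagree with probability $3/4$. Thus
$$\mathcal P_0=\{((1-t)^2,\,2t(1-t),\,t^2):t\in[0,1]\},\qquad\mathcal P_1=\{P\in\Delta:P_2=3/4\}.$$
The first family satisfies (15) because it is cut out by $P_2^2=4P_1P_3$. The second satisfies it because, for each $z\in V_1$, some $P\in\mathcal P_1$ has $P\le|z|$ coordinatewise. So either error rate alone can be equalized with no loss in exponents.

However, $t=\frac12+\frac{i}{\sqrt8}$ gives a point of $V_0\cap V_1$. For every $n$, the output of an EO classifier is therefore independent of the label.

*d) Ceilings need nonreal points.* For small $\beta>0$, let $\mathcal P_0$ be the ellipse of points
$$(\tfrac13,\tfrac13,\tfrac13)+x(1,0,-1)+x'(1,-2,1),\qquad100x^2+(x'/\beta)^2=1.$$
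Every real point of $V_0$ lies in $\mathcal P_0$. Consider the point of $V_0$ with $x=1/5$ and $x'=i\sqrt3\beta$. As $\beta\to0$, it converges to a probability vector that stays away from the ellipse. So (15) fails for small $\beta$.

## V. Conclusion

We determined the error exponents of group-blind classification under exact equalized odds on finite alphabets, including the full tradeoff for similar tests. Equalization enlarges each family to the probability vectors in its Zariski closure, requires the complex closures to be disjoint, and places one ceiling on each equalized class. Theorem 2 shows that there is no other obstruction.

Our proof gives no explicit bound on the $o(1)$ terms. Effective finite-sample bounds, continuous alphabets, and the exponents under a positive but exponentially small fairness budget remain open.
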